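\documentclass[12pt,onecolumn,draftclsnofoot,compsoc]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathsf{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Leaky Private Information Retrieval with Arbitrary Uncoded Side Information: A Clique-Cover Law and Its Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much privacy a user must give up to retrieve a message cheaply from $N\ge2$ replicated, non-colluding servers, given uncoded side information of arbitrary structure and distribution. Leakage is measured by $\eps$-differential privacy. Schemes have zero error and message-independent queries, and may be nonlinear. To each structure we attach a generalized fractional clique cover number $\Lambda$. For $\Lambda\ge8$ and every download cost $1+\eta$ with $0<\eta<1/N$, the least possible $\eps$ is $\ln(\Lambda/\eta)$, up to an additive term bounded in terms of $N\eta$ alone. The threshold $1+1/N$ is sharp: at every larger cost, some structures with polynomially large $\Lambda$ admit perfect privacy. For $(W,S)$-privacy with $K$ messages and any side information size $M\le K-3$, we determine the whole trade-off to within one nat of leakage. We also find the exact cost when $u=K-M-1\ge3$, $M\ge2u^2$ and $\eps\ge\ln(8(N-1)u)$.
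\end{abstract}

\section{Introduction}

Private information retrieval (PIR) goes back to Chor \textit{et al.}~\cite{CGKS}. A user fetches one of $K$ messages from $N$ non-colluding servers and hides its index from each of them. The \emph{download cost} is the expected number of downloaded symbols per retrieved symbol. Many results on this cost take the form
\[
\Psi(\Gamma)=1+\frac{1}{N-1}\Big(1-\frac1\Gamma\Big).
\]
In particular, Sun and Jafar~\cite{SJ} proved that the optimal cost of PIR is $\Psi(N^{K-1})$.

One way to lower the cost is to use side information~\cite{Kadhe}: a user with demand index $W$ already holds the messages indexed by a set $S$ of size $M$. If both $W$ and $S$ must be hidden, which is called $(W,S)$-privacy, the optimal cost is $\Psi(N^{K-M-1})$~\cite{CWJ}. If $S$ is uniformly random and only $W$ must be hidden, which is called $W$-privacy, the schemes of~\cite{Kadhe,WHS} behave roughly like PIR with $K/(M+1)$ messages.

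A second way is to let the likelihood of a query vary by a factor $\ee^\eps$ between demands~\cite{TDG,STL,SATL}. Throughout, put
\[
r=(N-1)\ee^{-\eps}.
\]
Zhao \textit{et al.}~\cite{ZHTS} achieved the cost $\Psi((1+r)^{K-1})$, so $\eps=\mathcal O(\log K)$ suffices at any fixed cost above $1$. The lower bound $\sum_{k=0}^{K-1}(N\ee^\eps)^{-k}$ of~\cite{SATL} does not force $\eps$ to grow with $K$. Logarithmic lower bounds are known when servers return uncoded records~\cite{PPY}. Recent converses treat a restricted class of schemes~\cite{ASKK} or graph-based storage~\cite{SK}.

Huangfu and Bai~\cite{HB} combined the two ideas. They showed that $\eps=\mathcal O(\log\frac{K}{M+1})$ suffices under leaky $W$-privacy. Under leaky $(W,S)$-privacy they gave the upper bound $\Psi((1+r)^{K-2})$ for $M=1$ and left $M\ge2$ open. They proved no converse.

Their scaling laws raise a broader question: \emph{which property of the side information determines the necessary leakage?} A cache need not be a uniformly random subset, and one may wish to hide only some features of it. With a single server, arbitrary side information leads to index coding~\cite{BBJK,Kadhe}, whose optimal rate is unknown in general.

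\paragraph*{Contribution}
We answer this question, up to an additive constant, for every download cost below $1+1/N$. For any uncoded side information structure, the necessary leakage is governed by the value $\Lambda$ of a finite linear program that generalizes the fractional clique cover number (Theorem~\ref{thm:law}). The main step is a converse that rounds an arbitrary, possibly nonlinear, scheme to a fractional cover. We then show that this law fails at every cost above $1+1/N$ (Theorem~\ref{thm:sharp}). For uniform side information, independent caching and undirected side information graphs, our bounds meet to first order as the cost tends to $1$ (Theorem~\ref{thm:families}).

We also address the open problem of~\cite{HB}. For every $M\le K-3$, private side information is worth as much as deleting $M$ messages, up to one nat of leakage, and one nat is the best possible constant (Theorem~\ref{thm:nat}). When the side information and the leakage are both large enough, we obtain the exact cost (Theorem~\ref{thm:exact}).

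\section{Model and Preliminaries}

We write $[a:b]=\{a,\dots,b\}$, $[a]=[1:a]$ and $x^+=\max\{x,0\}$. For a set $R$, we abbreviate $R\cup\{i\}$ and $R\setminus\{i\}$ as $R+i$ and $R-i$.

\subsection{Problem Formulation}

Each of $N\ge2$ servers stores messages $X_1,\dots,X_K$, which are independent and uniform on $\F_{\mathsf q}^L$. A \emph{side information structure} is a finite set of \emph{secrets}. Each secret $\xi$ specifies a demand $W=W_\xi\in[K]$ and a distribution for the side information index set $S\subseteq[K]-W$. A \emph{state} is a pair $\theta=(\xi,S)$ in which $S$ has positive probability under $\xi$. The user knows $\theta$ and $X_S$. The unknown indices form the set $U=[K]\setminus(S+W)$.

Given $\theta$, the user draws queries $Q_1,\dots,Q_N$ from finite sets. As in~\cite{SJ,WHS} and in the schemes of~\cite{HB}, the queries are independent of the message contents. Server $n$ returns an arbitrary function $A_n$ of $Q_n$ and the messages. The user must recover $X_W$ without error from $\theta$, $X_S$, the queries and the answers. The download cost is
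\[
\D=\max_\theta\frac1L\sum_{n=1}^N H(A_n\mid Q_n,\theta).
\]
The maximum over states follows~\cite{HB}, and the conditioning on the query follows~\cite{WHS}.

\subsection{Leaky Privacy}

A scheme is \emph{$\eps$-leaky} if, for all servers $n$, queries $q$ and secrets $\xi,\xi'$,
\begin{equation}\label{eq:dp}
\Pr[Q_n=q\mid\xi]\le\ee^\eps\Pr[Q_n=q\mid\xi'].
\end{equation}
Adding the answer to these events does not change the ratio. Let $\D^*(\eps)$ be the infimum of $\D$ over all $L$ and all $\eps$-leaky schemes, and let $\eps^*(\D)=\inf\{\eps\ge0:\D^*(\eps)\le\D\}$.

We single out four structures. In the first three, the secrets are the $K$ demands.
\begin{itemize}
\item \emph{Uniform side information:} $S$ is a uniform $M$-subset of $[K]-W$. This is the leaky $W$-privacy of~\cite{HB}.
\item \emph{Independent caching:} each $i\ne W$ lies in $S$ independently with probability $p_i$, where $p_1\le\dots\le p_K$.
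\item \emph{Side information graph:} $S$ is a fixed set $S_W$. The graph is \emph{undirected} if $i\in S_j$ implies $j\in S_i$.
\item \emph{$(W,S)$-privacy:} the secrets are all pairs $(W,S)$ with $W\notin S$ and $|S|=M$. Here we write $u=|U|=K-M-1$.
\end{itemize}

\subsection{Cover Numbers}

A set $B\subseteq[K]$ \emph{serves} a state if $W\in B\subseteq S+W$. In that case the user can decode $X_W$ from $\sum_{i\in B}X_i$. A \emph{cover rule} is a conditional distribution $P(B\mid\theta)$ supported on sets that serve $\theta$. Let $P(B\mid\xi)$ be its average over $S$, and call $\nu(B)=\max_\xi P(B\mid\xi)$ its \emph{envelope}. The \emph{cover number} and the \emph{local cover number} are
\[
\Lambda=\min_P\sum_B\nu(B),\qquad
\lambda=\min_P\max_\xi\sum_{B\not\ni W_\xi}\nu(B).
\]
Thus $\ln\Lambda$ is the least maximal leakage~\cite{IWK} of a cover rule. Since $\sum_{B\ni W_\xi}\nu(B)\ge1$, we always have $\lambda\le\Lambda-1$.

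In a side information graph, call $C$ a clique if $C\subseteq S_w+w$ for all $w\in C$. The demands served by one set form a clique, and a clique serves all its members. Hence $\Lambda$ is the fractional clique cover number of the graph.

\section{Main Results}

\begin{theorem}\label{thm:law}
For every side information structure with $\Lambda>\ee$ and every $0<\eta<1/N$,
\[
\ln\frac{\Lambda-\ee}{\eta}-1-\ln\frac1{1-N\eta}\;\le\;\eps^*(1+\eta)\;\le\;\ln\frac{\Lambda-1}{\eta}.
\]
\end{theorem}

If $\Lambda\ge8$ and $\eta\le\frac1{2N}$, the two sides differ by less than two nats. Perfect privacy is always possible at cost $1+\frac1{N-1}$, so the theorem covers a fraction $1-1/N$ of the nontrivial range of costs. The next result shows that it cannot be extended beyond $1+1/N$.

\begin{theorem}\label{thm:sharp}
For all integers $N\ge2$ and $k\ge1$, there are directed side information graphs with arbitrarily large $K$ such that
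\[
\Lambda\ge\tfrac14K^{\frac1{(k+1)(2k+1)}}
\qquad\text{and}\qquad
\D^*(0)\le1+\frac1N+\frac1{Nk}.
\]
\end{theorem}

On these graphs, every fixed cost between $1$ and $1+1/N$ requires $\eps=\Omega(\log K)$, while the cost $1+\frac1N+\frac1{Nk}$ requires no leakage.

\begin{theorem}\label{thm:families}
For uniform side information, independent caching and every undirected side information graph, and for all $\eps\ge0$,
\[
\frac{x}{1+Nx}\le\D^*(\eps)-1\le x,\qquad\text{where }x=(\Lambda-1)\ee^{-\eps}.
\]
In the first case $\Lambda=\frac K{M+1}$, and in the second $\Lambda=\sum_{k=1}^K\prod_{i<k}(1-p_i)$.
\end{theorem}

For these structures, $\ee^\eps(\D^*(\eps)-1)\to\Lambda-1$ as $\eps\to\infty$. The first case shows that the $W$-privacy scaling law of~\cite{HB} is optimal below the threshold. The second shows that the leakage is governed by the least frequently cached messages. The third contrasts with index coding, where the fractional clique cover number can exceed the optimal rate by a polynomial factor~\cite{BKL}.

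\begin{theorem}\label{thm:nat}
Consider $(W,S)$-privacy with $u\ge2$. For all $\eps\ge0$,
\begin{equation}\label{eq:nat}
\D^*(\eps+1)\le\Psi\big((1+(N-1)\ee^{-\eps})^{u}\big)\le\D^*(\eps).
\end{equation}
No shift smaller than $1$ works for all such $K$ and $M$. Moreover, with $b=\lceil(M+1)/u\rceil$,
\begin{equation}\label{eq:slope}
\lim_{\eps\to\infty}\ee^\eps\big(\D^*(\eps)-1\big)=\kappa,\qquad\text{where }\kappa=\binom{K-1}{b}\Big/\binom{M}{b-1}.
\end{equation}
\end{theorem}

If $K\ge2M+2$, then $\kappa=K-1$, so private side information gives no first-order gain. In particular, the upper bound $\Psi((1+r)^{K-2})$ of~\cite[Theorem~3]{HB} fails in our model for $M=1$, $K\ge4$ and large $\eps$. Its proof uses $r\ge1$, and we do not contradict it in that range.

\begin{theorem}\label{thm:exact}
Consider $(W,S)$-privacy with $u\ge3$, and put
\[
b=\Big\lceil\frac{(1+ur)(M+1)}{u(1+r)}\Big\rceil,\qquad
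\Gamma=1+\frac{r\binom{K-1}{b}}{\binom M{b-1}-r\binom Mb}.
\]
Suppose that $\Gamma\le\min\{N,\frac{u+3}4\}$, which holds whenever $\eps\ge\ln(8(N-1)u)$. Then $\D^*(\eps)\ge\Psi(\Gamma)$, with equality if $M\ge2u^2$.
\end{theorem}

Theorems~\ref{thm:law} and~\ref{thm:sharp} are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}. The proofs of Theorems~\ref{thm:families}--\ref{thm:exact} are completed in the appendices.

\section{The Achievability Proof}\label{sec:ach}

\subsection{General Construction}

We use a variant of the probabilistic framework of~\cite{TSC,WHS,HB}. Let $L=N-1$, and write $X_i[j]$ for the $j$th symbol of $X_i$. The user draws two sets $B_0,B_1\subseteq[K]$ with $W\in B_1$, such that at least one of the following holds:
\begin{itemize}
\item[(a)] $B_1$ serves the state;
\item[(b)] $W\notin B_0$ and $B_0\cap U=B_1\cap U$.
\end{itemize}
Independently, the user draws a uniform bijection $\pi:[N]\to[0:N-1]$ and a uniform vector $f\in[N-1]^K$. Each query names a set of symbols, and the answer is their sum:
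\[
A_n=\begin{cases}
\sum_{i\in B_0}X_i[f_i],&\pi(n)=0,\\
X_W[\pi(n)]+\sum_{i\in B_1-W}X_i[f_i],&\pi(n)\ne0.
\end{cases}
\]
An empty sum is not transmitted.

\subsection{Correctness and Download Cost}

The user first removes the contribution of $X_S$. In case (a), the servers with $\pi(n)\ne0$ then give all symbols of $X_W$. In case (b), they do so after the remaining answer is subtracted. In either case the cost in state $\theta$ is
\begin{equation}\label{eq:cost}
1+\frac{\Pr[B_0\ne\varnothing\mid\theta]}{N-1}.
\end{equation}
Given the set $B$ of messages named in one server's query, the symbol indices in that query are uniform on $[N-1]^B$. The scheme is therefore $\eps$-leaky provided that, for each $B$, the quantity
\[
\rho_\xi(B)=\Pr[B_0=B\mid\xi]+(N-1)\Pr[B_1=B\mid\xi]
\]
varies with $\xi$ by a factor of at most $\ee^\eps$.

\subsection{The Decoy Scheme}

This scheme applies the dummy-request idea of~\cite{TDG} to a cover rule.

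\begin{lemma}\label{lem:decoy}
Every structure satisfies $\D^*(\eps)\le1+(\Lambda-1)\ee^{-\eps}$.
\end{lemma}
\begin{proof}
If $r(\Lambda-1)>1$, ordinary PIR~\cite{SJ} meets the bound. Otherwise, let $P$ attain $\Lambda$, and draw $B_1$ from $P(\cdot\mid\theta)$. Independently, let $B_0$ equal each nonempty set $B$ with probability $r(\nu(B)-P(B\mid\xi))$, and let it be empty otherwise. These probabilities sum to $r(\Lambda-1)$, so $\rho_\xi(\varnothing)$ does not depend on $\xi$. For $B\ne\varnothing$,
\[
\rho_\xi(B)=r\nu(B)+(N-1-r)P(B\mid\xi)\in[\,r\nu(B),\,(N-1)\nu(B)\,].
\]
Thus the scheme is $\eps$-leaky. Condition (a) holds, and~\eqref{eq:cost} gives the stated cost.
\end{proof}

For example, take $N=2$ and the undirected $5$-cycle, for which $\Lambda=5/2$. One server is asked for the sum along a random edge containing $W$. With probability $\frac32\ee^{-\eps}$, assumed to be at most $1$, the other is asked for the sum along a random edge that avoids $W$.

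\subsection{The Leaky $(W,S)$-Privacy Scheme}

\begin{lemma}\label{lem:weights}
Let $a_0>0$ and $a_1,\dots,a_K\ge0$. Put
\[
s_\ell=\sum_{j=0}^M\binom Mja_{\ell+j}\quad(\ell\in[0:u+1]),\qquad Z=\sum_{j=0}^{K-1}\binom{K-1}ja_j.
\]
If $rs_\ell\le s_{\ell+1}\le(N-1)s_\ell$ for all $\ell\in[0:u]$, then $\D^*(\eps)\le\Psi(Z/a_0)$ under $(W,S)$-privacy.
\end{lemma}
\begin{proof}
All $s_\ell$ are positive. Draw $B_0\subseteq[K]-W$ with probability $a_{|B_0|}/Z$. Put $C=B_0\cap U$ and $\ell=|C|$. Each value of $C$ has probability $s_\ell/Z$. Among the sets that contain $W$ and meet $U$ exactly in $C$, draw $B_1$ with probability $a_{|B_1|}/s_{\ell+1}$. Condition (b) holds, and
\[
\rho_\xi(B)=\frac{a_{|B|}}Z\cdot
\begin{cases}1,&W\notin B,\\ (N-1)\,s_{|B\cap U|}/s_{|B\cap U|+1},&W\in B.\end{cases}
\]
The last factor always lies in $[1,\ee^\eps]$. Finally, $\Pr[B_0=\varnothing]=a_0/Z$.
\end{proof}

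\subsection{The Perfectly Private Scheme Above the Threshold}

We now prove Theorem~\ref{thm:sharp}. The graph is in the spirit of the linear-algebraic separations in index coding~\cite{BKL}. The retrieval pattern is modeled on the two-message scheme of~\cite{SJ}.

Let $\F$ be an extension of $\F_{\mathsf q}$ of order $d$. Index the messages by all triples $i=(Y_i,Z_i,z_i)$ with $Y_i,Z_i\in\F^{(k+1)\times k}$ and $z_i\in\F^{k+1}$ such that the square matrix $[\,Y_i-Z_i\;\;z_i\,]$ is invertible. Then $K\le d^{(k+1)(2k+1)}$. The user with demand $W$ has unknown set
\[
U=\{\,i:\ Y_i=Z_W+z_Wa\ \text{ for some }a\in\F^{1\times k}\,\}
\]
and holds every message outside $U+W$. Invertibility ensures that $W\notin U$.

\begin{lemma}\label{lem:code}
This graph satisfies $\D^*(0)\le1+\frac1N+\frac1{Nk}$.
\end{lemma}
\begin{proof}
Let each message consist of $N^2$ blocks in $\F^k$. Privately and independently for each $i$, arrange the blocks of $X_i$ uniformly at random in an array $X_i[n,j]$, with $n,j\in[N]$. Server $n$ is sent the positions of the blocks in row $n$ of message $W$ and in row $1$ of every other message. It sees independent uniform $N$-tuples of distinct positions, so privacy is perfect.

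Let $x_i^1,\dots,x_i^N$ be the blocks of $X_i$ named to server $n$. The server returns $\sum_ix_i^j$ for each $j\in[N]$, together with $\sum_iY_ix_i^n$. This is $Nk+k+1$ symbols of $\F$ per server, and a message has $N^2k$ symbols, which gives the stated cost.

Put $I_j=\sum_{i\in U}X_i[1,j]$. After the side information is removed, server $n$ provides
\[
X_W[n,j]+I_j\quad(j\in[N])\qquad\text{and}\qquad Y_WX_W[n,n]+Z_WI_n+c_nz_W
\]
for some scalar $c_n$. Subtracting $Z_W(X_W[n,n]+I_n)$ from the last vector leaves $(Y_W-Z_W)X_W[n,n]+c_nz_W$. By invertibility this determines $X_W[n,n]$, and hence $I_n$. Once $I_1,\dots,I_N$ are known, all blocks of $X_W$ follow.
\end{proof}

\begin{lemma}\label{lem:large}
This graph satisfies $\Lambda\ge d/4$.
\end{lemma}
\begin{proof}
Fix a nonempty $B\subseteq[K]$. Let $g$ be the indicator of $\{Y_i:i\in B\}$ on $\F^{(k+1)\times k}$, and let $\beta>0$ be its mean. Define $g_z(Z)=\E_a\,g(Z+za)$, with $a$ uniform. If $B$ serves demand $i$, then $g(Y_i)=1$ and $g_{z_i}(Z_i)=0$.

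Draw $Y$, $Z$ and $z\ne0$ independently and uniformly. Expand $g$ in the characters $Y\mapsto\psi(\operatorname{tr}(T^{\mathsf T}Y))$, where $\psi$ is a nontrivial additive character of $\F$. Passing from $g$ to $g_z$ keeps the characters with $T^{\mathsf T}z=0$ and removes the others. For $T\ne0$, this event has probability at most $1/d$. Parseval's identity gives $\E(g_z(Z)-\beta)^2\le\beta/d$. By Chebyshev's inequality,
\[
\Pr[g(Y)=1,\ g_z(Z)=0]\le\beta\cdot\frac1{\beta d}=\frac1d.
\]
The triple $(Y,Z,z)$ indexes a message with probability $\prod_{j=1}^k(1-d^{-j})>1/4$. Hence $B$ serves at most $4K/d$ demands. For any cover rule, $K=\sum_{w,B}P(B\mid w)\le\frac{4K}d\sum_B\nu(B)$.
\end{proof}

Since $d$ can be arbitrarily large and $K\ge\Lambda$, Lemmas~\ref{lem:code} and~\ref{lem:large} establish Theorem~\ref{thm:sharp}.

\section{The Converse Proof}\label{sec:conv}

\subsection{Entropy Profiles}

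Fix a scheme. To each server $n$ and query $q$, attach the set function
\[
h(R)=\frac1LH\big(A_n\mid Q_n=q,\ X_{[K]\setminus R}\big),\qquad R\subseteq[K].
\]
Write $h(i)=h(\{i\})$ and $\bar h=h([K])$. The function $h$ is nondecreasing, and $h(\varnothing)=0$. It is also submodular, because for a fixed query $H(A_n\mid X_T)=H(A_n)-|T|L+H(X_T\mid A_n)$.

For a function $\phi$ of $(n,q)$, put
\[
\av{\phi}_\theta=\sum_{n,q}\Pr[Q_n=q\mid\theta]\,\phi(n,q),
\]
and define $\av\phi_\xi$ in the same way. Then $\av{\bar h}_\theta\le\D$. For $\phi\ge0$, condition~\eqref{eq:dp} gives
\begin{equation}\label{eq:transfer}
\av\phi_\xi\le\ee^\eps\av\phi_{\xi'}.
\end{equation}
The next inequality is the basic step of the converse in~\cite{SJ}.

\begin{lemma}\label{lem:decode}
For every state $\theta$ and every $R\subseteq U$, we have $\av{h(R+W)}_\theta\ge1+\frac1N\av{h(R)}_\theta$.
\end{lemma}
\begin{proof}
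Fix a realization of all the queries, and let $V=X_{[K]\setminus(R+W)}$, which includes $X_S$. Since the answers and $V$ determine $X_W$,
\begin{align*}
\sum_nH(A_n\mid V)&\ge H(A_1,\dots,A_N\mid V)=L+H(A_1,\dots,A_N\mid V,X_W)\\
&\ge L+\frac1N\sum_nH(A_n\mid V,X_W).
\end{align*}
Divide by $L$ and average over the queries.
\end{proof}

\subsection{Rounding a Scheme to a Cover Rule}

We replace each answer by its level sets
\[
B_z=\{i\in[K]:h(i)\ge z\},\qquad 0<z\le\bar h.
\]
These sets depend only on the server and its query, so they inherit the privacy of the scheme.

\begin{lemma}\label{lem:round}
Every structure satisfies $\D^*(\eps)\ge1+\dfrac{\lambda}{\ee^\eps+N\lambda}$.
\end{lemma}
\begin{proof}
Consider an $\eps$-leaky scheme of cost $1+\eta$. We may assume $\eta<1/N$. Define
\[
\mu_\theta(B)=\Big\langle\int_0^{\bar h}\mathbf 1[B_z=B]\,dz\Big\rangle_\theta,
\]
and let $\mu_\xi$ be its average over $S$. Lemma~\ref{lem:decode}, applied with $R=\varnothing$ and with $R=U$, gives
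\[
\av{h(W)}_\theta\ge1,\qquad\av{h(U)}_\theta\le N\eta.
\]
The set $B_z$ omits $W$ exactly when $z>h(W)$. It serves $\theta$ whenever $h(U)<z\le h(W)$, because $h(i)\le h(U)$ for $i\in U$. Therefore
\begin{align}
\sum_{B\not\ni W}\mu_\theta(B)&=\av{\bar h-h(W)}_\theta\le\eta,\label{eq:out}\\
\sum_{B\text{ serves }\theta}\mu_\theta(B)&\ge\av{h(W)-h(U)}_\theta\ge1-N\eta.\label{eq:in}
\end{align}
Let $P(\cdot\mid\theta)$ be the restriction of $\mu_\theta$ to the sets that serve $\theta$, normalized to total mass $1$. This is a cover rule. By~\eqref{eq:in} and~\eqref{eq:transfer}, its envelope satisfies, for every secret $\xi'$,
\[
\nu(B)\le\frac{\max_\xi\mu_\xi(B)}{1-N\eta}\le\frac{\ee^\eps\mu_{\xi'}(B)}{1-N\eta}.
\]
Summing over $B\not\ni W_{\xi'}$ and using~\eqref{eq:out} gives $\lambda\le\eta\ee^\eps/(1-N\eta)$. This rearranges to the claim.
\end{proof}

\subsection{From Local Covers to Global Covers}

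For a side information graph, $1+\lambda$ is a fractional local chromatic number~\cite{KPS}, a parameter brought into index coding in~\cite{SDL}. In that case the next bound is due to Simonyi, Tardos and Zsb\'an~\cite{STZ}. We need it for secrets that do not determine $S$.

\begin{lemma}\label{lem:local}
Every structure satisfies $\Lambda\le\ee(1+\lambda)$.
\end{lemma}
\begin{proof}
Let $P$ attain $\lambda$, with envelope $\nu$, and ignore all sets with $\nu(B)=0$. Put $c=1/(1+\lambda)$. For a secret $\xi$, put $p_B=P(B\mid\xi)/\nu(B)\in[0,1]$.

We define a new rule. In state $\theta=(\xi,S)$, draw one set from $P(\cdot\mid\theta)$. For each $B\ni W$, add an independent Poisson number of copies of $B$, with mean $c\nu(B)(1-p_B)$. Let $k_B$ be the total number of copies of $B$, counting the first draw. Output the intersection of all sets with $k_B>0$. It contains $W$ and lies inside the first draw, so it serves $\theta$.

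Let $\omega$ be the joint law of independent Poisson variables with means $c\nu(B)$, one for every $B$. It does not depend on $\xi$. The sum of its means exceeds the sum of the means used above by $c\big(1+\sum_{B\not\ni W}\nu(B)\big)\le1$. Summing over the first draw $B'$, we obtain, for every vector $\mathbf k=(k_B)$,
\[
\frac{\Pr[\mathbf k\mid\xi]}{\omega(\mathbf k)}\le\frac\ee c\sum_{B':\,k_{B'}\ge1}k_{B'}\,p_{B'}(1-p_{B'})^{k_{B'}-1}\prod_{B\ne B'}(1-p_B)^{k_B}.
\]
The sum is the probability of exactly one head when $k_B$ coins of bias $p_B$ are tossed for each $B$. So it is at most $1$. Since the output is a function of $\mathbf k$, the envelope of the new rule has total mass at most $\sum_{\mathbf k}\max_\xi\Pr[\mathbf k\mid\xi]\le\ee/c$.
\end{proof}

If $\D^*(\eps)\le1+\eta$ with $0<\eta<1/N$, then Lemmas~\ref{lem:round} and~\ref{lem:local} give
\[
\ee^\eps\ge\frac{\lambda(1-N\eta)}\eta\ge\frac{(\Lambda-\ee)(1-N\eta)}{\ee\,\eta}.
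\]
Together with Lemma~\ref{lem:decoy}, this establishes Theorem~\ref{thm:law}.

\section{Conclusion}

Below the download cost $1+1/N$, one covering parameter determines the leakage of PIR with any uncoded side information, up to the additive terms in Theorem~\ref{thm:law}. Above that cost, coding can remove all leakage even when the parameter is polynomially large. For $(W,S)$-privacy with $M\le K-3$, the trade-off is now known to within one nat, and exactly in the range of Theorem~\ref{thm:exact}. We have not settled the boundary cost $1+1/N$ for general structures, or the exact $(W,S)$-privacy cost for all parameters.

\appendices

\section{Proof of Theorem~\ref{thm:families}}

By Lemmas~\ref{lem:decoy} and~\ref{lem:round}, it suffices to prove $\lambda=\Lambda-1$ and to evaluate $\Lambda$. Recall that $\lambda\le\Lambda-1$. Let $\nu$ be the envelope of a rule attaining $\lambda$.

\textbf{Case 1: uniform side information.}
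Put $g=K/(M+1)$. The rule $B=S+W$ gives $\Lambda\le\binom K{M+1}/\binom{K-1}M=g$. A serving set has at most $M+1$ elements, so
\[
K\lambda\ge\sum_B\nu(B)(K-|B|)\ge(g-1)\sum_B\nu(B)|B|\ge(g-1)K.
\]

\textbf{Case 2: independent caching.}
Put $c_k=\prod_{i<k}(1-p_i)$. Under the rule $B=S+W$, the probability $P(B\mid w)$ is largest at $w=\min B$. Hence $\Lambda\le\sum_k\Pr[\min B=k\mid W=k]=\sum_kc_k$. Under any rule, $W=k$ and $S\cap[k-1]=\varnothing$ force $\min B=k$. Thus $\sum_{\min B=k}\nu(B)\ge c_k$. For $k\ge2$ these sets omit demand $1$, so $\lambda\ge\sum_kc_k-1$.

\textbf{Case 3: undirected graphs.}
This is the equality of the fractional local chromatic number and the fractional chromatic number~\cite{KPS}. We include a proof, using a weight inequality that also appears in~\cite{Zhu}.

By linear programming duality, there are vertex weights $y\ge0$ with $y([K])=\Lambda$ and $y(C)\le1$ for every clique $C$. Let $C_B$ be the clique of demands served by $B$. Every vertex of $B\setminus C_B$ is adjacent to all of $C_B$. So a clique inside $B\setminus C_B$ has weight at most $1-y(C_B)$. Restricting an optimal fractional clique cover to $B\setminus C_B$ gives $y(B\setminus C_B)\le\Lambda(1-y(C_B))$. Equivalently, $y([K]\setminus B)\ge(\Lambda-1)y(C_B)$. It follows that
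\[
\lambda\Lambda\ge\sum_B\nu(B)\,y([K]\setminus B)\ge(\Lambda-1)\sum_B\nu(B)\,y(C_B)\ge(\Lambda-1)\Lambda.
\]

\section{Proof of Theorem~\ref{thm:nat}}\label{app:nat}

\textbf{The right inequality in~\eqref{eq:nat}.}
Take an $\eps$-leaky scheme of cost $\D$. Fix $S$, and relabel the remaining indices as $[u+1]$. Write $\av\cdot_j$ for the secret $(j,S)$, and put
\[
v=N-(N-1)\D,\qquad v_j=N-(N-1)\av{h([j])}_j.
\]
Lemma~\ref{lem:decode} gives $v_1\le1$ and $\av{h([i])-h([i-1])}_i\ge v_i$. These increments of $h$ are nonnegative, so~\eqref{eq:transfer} yields
\[
\D\ge\av{h([u+1])}_j\ge\av{h([j])}_j+\ee^{-\eps}\sum_{i>j}v_i.
\]
That is, $v_j\ge v+r\sum_{i>j}v_i$. Downward induction gives $v_j\ge v(1+r)^{u+1-j}$. At $j=1$ we obtain $v\le(1+r)^{-u}$, which is $\D\ge\Psi((1+r)^u)$.

\textbf{The left inequality in~\eqref{eq:nat}.}
Let $\eps\ge1$, so that $\ee r\le N-1$. We must show $\D^*(\eps)\le\Psi(G)$ for $G=(1+\ee r)^u$. For $r<x\le N-1$, apply Lemma~\ref{lem:weights} with
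\[
a_j=\mathbf 1[j=0]+\frac{r}{x-r}\cdot\frac{x^j}{(1+x)^M}.
\]
Then $s_0=x/(x-r)$ and $s_\ell=rx^\ell/(x-r)$ for $\ell\ge1$. The successive ratios are $r,x,\dots,x$, which are admissible. Since $a_0\ge1$,
\[
\D^*(\eps)\le\Psi(Z(x)),\qquad Z(x)=1+\frac{r(1+x)^u}{x-r}.
\]
At $x_*=\frac{1+ur}{u-1}>r$, the inequality $\ee j\le\ee^j$ gives
\begin{equation}\label{eq:xstar}
Z(x_*)-1=ur(1+r)^{u-1}\Big(\frac u{u-1}\Big)^{u-1}\le\ee\,ur(1+r)^{u-1}=\sum_{j\ge1}\ee j\binom ujr^j\le G-1.
\end{equation}

It remains to choose an admissible $x$. If $G\ge\frac{\ee-1}{\ee-2}$, take $x=\ee r$, so that $Z(x)=1+\frac G{\ee-1}\le G$. Otherwise, Bernoulli's inequality gives $ur<\frac1{\ee(\ee-2)}<0.52$. For $u\ge3$ we then have $x_*<1\le N-1$, and~\eqref{eq:xstar} applies. For $u=2$ we have $r<0.26$, and $Z(1)-1=\frac{4r}{1-r}\le2\ee r\le G-1$.

\textbf{The best set size.}
Put $m=M+1$. For $c\in[m]$ and any real $r\ge0$,
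\begin{equation}\label{eq:ratio}
\frac{\binom M{c-1}-r\binom Mc}{\binom{K-1}c}
=\frac{\big((1+r)c-rm\big)\prod_{i=1}^{u-1}(m-c+i)}{m(m+1)\cdots(m+u-1)}.
\end{equation}
For $c<m$, the change from $c$ to $c+1$ has the sign of $(1+ur)m-u(1+r)c$. Hence~\eqref{eq:ratio} is largest at $c=\big\lceil\frac{(1+ur)m}{u(1+r)}\big\rceil$. For $r=0$ its maximum is $1/\kappa$.

\textbf{The limit~\eqref{eq:slope}.}
Let $(W,S)$ be uniform. A set of size $c$ serves it with probability $\binom M{c-1}/\binom Kc$, and omits $W$ with probability $\binom{K-1}c/\binom Kc$. The second probability is at least $\kappa$ times the first. The envelope of a cover rule gives mass at least $1$ to the sets serving each state, so averaging over states shows $\lambda\ge\kappa$. By Lemma~\ref{lem:round}, the lower limit in~\eqref{eq:slope} is at least $\kappa$.

For the upper limit, take $a_j=\mathbf 1[j=b]+\sqrt r$ for $j\ge1$, and choose $a_0$ so that $s_1=rs_0$. For $\ell\ge1$ we have $s_\ell=\binom M{b-\ell}+2^M\sqrt r$. This is nonincreasing in $\ell$ because $b-1\le M/2$. As $r\to0$, its successive ratios are $\Omega(\sqrt r)$, and $a_0\sim\binom M{b-1}/r$. So Lemma~\ref{lem:weights} applies for small $r$. Since $Z-a_0\to\binom{K-1}b$, we get $Z/a_0-1\sim\kappa r$, which proves~\eqref{eq:slope}.

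\textbf{Optimality of the shift.}
If the left inequality in~\eqref{eq:nat} holds with shift $\delta$, then letting $\eps\to\infty$ gives $\ee^\delta\ge\kappa/u$. By~\eqref{eq:ratio}, $\kappa/u\to(1+\frac1{u-1})^{u-1}$ as $M\to\infty$ with $u$ fixed. Letting $u\to\infty$ forces $\delta\ge1$.

\section{Proof of Theorem~\ref{thm:exact}}

Put $m=M+1$. The definition of $b$ gives
\begin{equation}\label{eq:b}
(1+r)b-rm\ge\frac mu,\qquad\frac{b-1}{m-b+1}<\frac{1+ur}{u-1}.
\end{equation}
In particular, the denominator in $\Gamma$ is positive. Since $b$ maximizes~\eqref{eq:ratio},
\begin{equation}\label{eq:allc}
(\Gamma-1)\left[\binom M{c-1}-r\binom Mc\right]\le r\binom{K-1}c\qquad\text{for all }c\in[0:K].
\end{equation}
For $c\notin[m]$ this holds because the left side is nonpositive.

Multiplying~\eqref{eq:allc} by $x_*^c$ and summing gives $\Gamma\le Z(x_*)$, in the notation of Appendix~\ref{app:nat}. If $\eps\ge\ln(8(N-1)u)$, then $ur\le1/8$, and~\eqref{eq:xstar} gives $\Gamma\le1+\ee^{9/8}/8<3/2$. So the hypothesis on $\Gamma$ holds in that case.

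\textbf{Achievability for $M\ge2u^2$.}
Since $\binom{K-1}b\ge u\binom M{b-1}$, we have $1+ur\le\Gamma\le\frac{u+3}4\le u-1$. In particular, $r<1$. In Lemma~\ref{lem:weights}, take $a_b=1$ and $a_0=\binom M{b-1}/r-\binom Mb$, with all other weights zero. Then $s_1=rs_0$ and $Z/a_0=\Gamma$. By~\eqref{eq:b}, $b\ge m/u>u$, and
\[
\frac{s_{\ell+1}}{s_\ell}=\frac{b-\ell}{m-b+\ell}\qquad(\ell\in[u]).
\]
This ratio is less than $1$ by the second part of~\eqref{eq:b}. It is at least $r$ by the first part, because $m/u\ge2u\ge(1+r)\ell$. Hence $\D^*(\eps)\le\Psi(\Gamma)$.

\textbf{Converse.}
Put $t=\ee^{-\eps}$, $v=1/\Gamma$ and $\eta=\Psi(\Gamma)-1$, so that $v+(N-1)\eta=1$. The hypothesis on $\Gamma$ gives
\begin{equation}\label{eq:range}
\eta\le v,\qquad 2N\eta\le(u-1)v.
\end{equation}
For a state $\theta$ and a profile $h$, define
\begin{align*}
F_\theta&=v\,h(W)+\eta\big(Nh(U+W)-h(U)\big)-\bar h\\
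&=\eta\big(\bar h-h(U)\big)-v\big(\bar h-h(W)\big)-N\eta\big(\bar h-h(U+W)\big).
\end{align*}
For an $\eps$-leaky scheme of cost $\D$, Lemma~\ref{lem:decode} gives $\av{F_\theta}_\theta\ge v+N\eta-\D=\Psi(\Gamma)-\D$.

Let $\E$ denote the average over a uniform state. For fixed $(n,q)$, the probabilities $\Pr[Q_n=q\mid\theta]$ lie in $[tp,p]$, where $p$ is their maximum. So $(n,q)$ contributes at most $p\Delta$ to $\E\av{F_\theta}_\theta$, where
\[
\Delta=t\,\E F_\theta+(1-t)\,\E F_\theta^+.
\]
It therefore suffices to show that $\Delta\le0$ for every profile $h$.

Fix a level $z\in(0,\bar h]$, and let $c=|B_z|$. Define
\begin{align*}
P_1&=\Pr[W\in B_z,\ U\cap B_z=\varnothing]=\tbinom M{c-1}\big/\tbinom Kc,\\
P_0&=\Pr[W\notin B_z,\ U\cap B_z=\varnothing]=\tbinom Mc\big/\tbinom Kc,\\
P_2&=\Pr[W\notin B_z]=\tbinom{K-1}c\big/\tbinom Kc.
\end{align*}
Then~\eqref{eq:allc} says that $\eta(P_1-rP_0)\le tvP_2$. Let $\alpha=\Pr[h(U)<z\mid U\cap B_z=\varnothing]$, with $\alpha=0$ if the conditioning event is impossible. The event $h(U)<z$ implies $U\cap B_z=\varnothing$. Given any $U$ disjoint from $B_z$, the event $W\in B_z$ has probability $c/m$. Consequently,
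\[
\Pr[h(U)<z,\ W\in B_z]=\alpha P_1,\qquad\Pr[h(U)<z,\ W\notin B_z]=\alpha P_0.
\]

Next, put
\[
\zeta=h(U+W)-\max\{h(U),h(W)\},\qquad\sigma=\Big(h(U)-\max_{i\in U+W}h(i)\Big)^+.
\]
Since $\eta\le v$, we have $F_\theta^+\le\eta(h(W)-h(U))^+$. Writing each difference as an integral over levels gives
\begin{align*}
\E F_\theta^+&\le\int_0^{\bar h}\eta\alpha P_1\,dz,\qquad \E\sigma=\int_0^{\bar h}(1-\alpha)P_0\,dz,\\
\E F_\theta&=\int_0^{\bar h}\big[\eta\alpha\big(P_1-(N-1)P_0\big)-vP_2\big]\,dz+N\eta\,\E\zeta.
\end{align*}
Using $\eta(P_1-rP_0)\le tvP_2$ and then $P_2\ge P_0$, we obtain
\begin{equation}\label{eq:delta}
\Delta\le\int_0^{\bar h}\big[\alpha\eta(P_1-rP_0)-tvP_2\big]\,dz+tN\eta\,\E\zeta\le t\,\E[N\eta\zeta-v\sigma].
\end{equation}

Finally, condition on $R=U+W$, so that $W$ is uniform on $R$. Let $i_0$ maximize $h(i)$ over $R$, and put $\delta=h(R)-h(i_0)$ and $d_w=h(R)-h(R-w)$. Submodularity, applied along a chain from $\{i_0\}$ to $R$, gives $\sum_{w\in R-i_0}d_w\le\delta$. If $W=w\ne i_0$, then $\zeta\le d_w$ and $\sigma=\delta-d_w$. If $W=i_0$, then $\zeta\le\delta$ and $\sigma\ge0$. Summing over the $u+1$ choices of $W$ gives
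\[
\sum_{W\in R}(N\eta\zeta-v\sigma)\le\big(2N\eta-(u-1)v\big)\delta\le0
\]
by~\eqref{eq:range}. Hence $\Delta\le0$ by~\eqref{eq:delta}, and $\D\ge\Psi(\Gamma)$ follows.

\end{document}
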